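\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of sign consistency for regression\\ with graph-structured covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prior knowledge about the covariates in a regression often takes the form of a graph. The graph-constrained estimate (Grace) uses this knowledge by adding a Laplacian penalty to the Lasso. The main theorem of Li and Li (2010) asserts that the Grace recovers the signs of the coefficients when the number of covariates diverges. In this paper we give a short proof that needs no lemmas. One elimination matrix turns sign recovery into the event that a Gaussian vector lies in a box, and one matrix inequality bounds all the variances of that vector. The proof uses no property of the Laplacian except that it is positive semi-definite with diagonal at most one, and it works under a weaker condition on the tuning parameters. We show by examples that the published statement needs two corrections, one on signs and one on the scale of the edge weights. We also give short proofs of the accompanying error bound and of an exact criterion in fixed dimension.
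\end{abstract}

\section{Introduction}

Much is known about when penalized least squares selects the correct variables. For the Lasso [Tibshirani (1996)], Fuchs (2005) derived recovery conditions from the optimality equations, Zhao and Yu (2006) related sign consistency to the irrepresentable condition, and Wainwright (2006, 2009) treated general scalings of the sample size, the dimension and the sparsity.

Similar results exist for procedures that add a quadratic penalty. Jia and Yu (2010) studied the elastic net [Zou and Hastie (2005)]. General quadratic forms were considered by Slawski, zu Castell and Tutz (2010) in fixed dimension and by Hebiri and van de Geer (2011) in high dimension. Huang et al.\ (2011) combined a Laplacian with a concave penalty, and Yang, Xia and Yang (2019) and Zhu et al.\ (2021) analyzed further variants. For the Grace [Li and Li (2008)], Li and Li (2010) stated an error bound and two sign consistency theorems. The main one, their Theorem~3.3, allows the dimension to diverge.

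Li and Li describe their proof, which is in a supplement, as analogous to that of Jia and Yu (2010). We have not seen the supplement, so we compare with this method in the form given by Wainwright (2006, Section~2). It begins with a lemma on the Karush--Kuhn--Tucker (KKT) conditions and extracts two families of random variables, one for the relevant covariates and one for the irrelevant ones. The means, variances and maxima of the two families are then estimated separately. For the Lasso, the variances in the second family are controlled by an orthogonal projection. With a Laplacian the corresponding matrix is no longer a projection, and edges between relevant and irrelevant covariates contribute cross terms. This is the difficulty specific to the graph.

Our proof avoids these terms altogether. The noise enters with covariance proportional to the Gram matrix $C$, and $C$ is dominated by the penalized Gram matrix $K$. The matrix $T$ that solves the optimality equations also makes $K$ block diagonal. All the variances can therefore be read from
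\[
TCT^T\preceq TKT^T .
\]
The irrepresentable condition appears as a bound on the mean of the same Gaussian vector, and a completed square replaces both the KKT lemma and the argument for uniqueness. The resulting variance bound is linear in the smoothing parameter, whereas the published condition is quadratic in it.

Several ingredients are standard. The candidate solution is that of Fuchs (2005) and Zhao and Yu (2006). The final union bound and the symmetry argument for necessity are as in Wainwright (2009); see also Tardivel and Bogdan (2018). The matrix $K$ is the Gram matrix of the augmented data of Zou and Hastie (2005), and the upper left block of the displayed inequality is familiar from ridge regression. The simplification comes from applying that inequality to the entire optimality system at once.

Section~2 fixes the notation, and Section~3 states the results, numbered as in Li and Li (2010). Section~4 shows why the two corrections are needed, and Section~5 is a brief discussion. The proofs are in the Appendix, beginning with the main theorem.

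\section{Regression with covariates on a graph}

Consider the linear model
\[
y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
\]
where $\sigma>0$ is fixed and $X$ is a deterministic $n\times p$ matrix whose columns have squared length $n$. Thus $C=X^TX/n$ has unit diagonal. The nonzero coefficients are $\beta_1,\dots,\beta_q$, with $1\le q<p$, and $s=\sign(\beta)\in\{-1,0,1\}^p$. We split vectors as $b=(b_{(1)},b_{(2)})$ after the $q$th coordinate, and matrices into the corresponding blocks $C_{11},C_{12},C_{21},C_{22}$. We write $A\preceq B$ if $B-A$ is positive semi-definite, and $\Lambda_{\min},\Lambda_{\max}$ for the extreme eigenvalues.

The covariates are the vertices of a graph without loops, with edge weights $w(u,v)>0$, degrees $d_u=\sum_{v\sim u}w(u,v)$ and largest weight $W_{\max}$. Its normalized Laplacian [Chung (1997)] is the symmetric matrix $L$ with
\[
b^TLb=\sum_{u\sim v}w(u,v)\Bigl(\frac{b_u}{\sqrt{d_u}}-\frac{b_v}{\sqrt{d_v}}\Bigr)^2 .
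\]
In particular, $L\succeq0$ and $L(u,u)\le1$. The Grace $\hat\beta$ is a minimizer of
\[
Q(b)=\|y-Xb\|_2^2+\lambda_1\|b\|_1+\lambda_2\,b^TLb ,
\]
where $\lambda_1,\lambda_2\ge0$. The penalized Gram matrix is
\[
K=C+\frac{\lambda_2}{n}L\succeq C .
\]

\section{Error bound and sign consistency for fixed and diverging $p$}

Li and Li (2010) have two standing assumptions: (A1) the eigenvalues of $C$ lie between two positive constants, the upper one being $B$; and (A2) $n^{-1}\max_i\sum_jx_{ij}^2\to0$. We do not use (A2), and each theorem states what it needs in place of (A1).

\subsection{Error bound}

\begin{theorem}\label{t1}
If $K$ is positive definite, then
\[
E\|\hat\beta-\beta\|_2^2\le
\frac{np\sigma^2+\|\lambda_2L\beta+\lambda_1s/2\|_2^2}{n^2\Lambda_{\min}^2(K)} .
\]
\end{theorem}

The numerator is at most $np\sigma^2+2\lambda_2^2\Lambda_{\max}^2(L)\|\beta_{(1)}\|_2^2+\lambda_1^2q/2$. The published bound, modeled on Zou and Zhang (2009), has the same denominator and the numerator $4npB\sigma^2+4\lambda_2^2\Lambda_{\max}^2(L)\|\beta_{(1)}\|_2^2+2\lambda_1^2p$. It follows from Theorem~\ref{t1}, since $B\ge1$ and $q<p$.

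\subsection{Sign consistency when $p$ is fixed}

From now on $\lambda_1>0$ and $C_{\min}=\Lambda_{\min}(C_{11})>0$. We call the Grace \emph{sign consistent} if, with probability tending to one, $Q$ has a unique minimizer and its sign vector is $s$. Let
\[
\gamma=K_{21}K_{11}^{-1}\Bigl[s_{(1)}+\frac{2\lambda_2}{\lambda_1}L_{11}\beta_{(1)}\Bigr]
-\frac{2\lambda_2}{\lambda_1}L_{21}\beta_{(1)} .
\]
The graph-constrained irrepresentable condition (GC-IC) requires that $\|\gamma\|_\infty\le1-\eta$ for some $\eta>0$ that does not depend on $n$.

\begin{theorem}\label{t2}
Let $p$, $q$ and $\beta$ be fixed, and let $C$ converge to a positive definite matrix. Suppose that $\lambda_1/\sqrt n\to\infty$ and $\lambda_i/n\to0$ for $i=1,2$. Then the Grace is sign consistent if and only if
\[
(1-\|\gamma\|_\infty)\,\lambda_1/\sqrt n\to\infty .
\]
\end{theorem}

Hence GC-IC is sufficient, and $\|\gamma\|_\infty<1$ for all large $n$ is necessary. This is the sense in which the published equivalence holds. A margin independent of $n$ is not necessary. For instance, take a graph without edges, $\beta=(1,1,0)^T$, $C_{11}=I$, $C_{21}=\frac12(1-n^{-1/8})(1,1)$ and $\lambda_1=n^{3/4}$. Then $\gamma=1-n^{-1/8}$, and the criterion holds.

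\subsection{Sign consistency when $p$ diverges}

We now let $p$, $q$, $\beta$ and the graph depend on $n$. Define
\[
\beta^*=K_{11}^{-1}C_{11}\beta_{(1)},\qquad
\rho=\min_{j\le q}|\beta_j^*|,\qquad
N=\begin{cases}n,&\text{if }L_{12}=0,\\ n+\lambda_2,&\text{if }L_{12}\ne0.\end{cases}
\]
We take $\rho>0$ and $p-q\ge2$, so that the ratios below are defined.

\begin{theorem}\label{t3}
Suppose that GC-IC holds and that
\begin{align*}
&\textup{(a)}\quad \frac{\lambda_1^2}{N\log(p-q)}\to\infty,\\
&\textup{(b)}\quad \frac1\rho\Bigl\{\sqrt{\frac{\log q}{nC_{\min}}}
+\frac{\lambda_1}{n}\|K_{11}^{-1}s_{(1)}\|_\infty\Bigr\}\to0 .
\end{align*}
Then the Grace is sign consistent if and only if
\begin{equation}\label{sgn}
\sign(\beta^*)=s_{(1)}\quad\text{for all large }n .
\end{equation}
\end{theorem}

The theorem allows $p\gg n$. The quantity $\rho$, GC-IC and condition (b) are exactly those of Li and Li (2010). Their statement differs from ours in two ways.

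First, it omits \eqref{sgn}. Without that condition the conclusion is false (Section~4.1). Since \eqref{sgn} is necessary, adding it excludes no case in which the conclusion is true. It amounts to reading $\rho$ as the signed minimum $\min_js_j\beta_j^*>0$. It holds whenever $\|\beta^*-\beta_{(1)}\|_\infty<\min_{j\le q}|\beta_j|$, a condition of the kind used by Huang et al.\ (2011).

Second, when $L_{12}\ne0$, their condition (a) has
\[
N_0=n+\frac{\lambda_2^2W_{\max}^2}{nC_{\min}}
\]
in place of $N$. Since $C_{\min}\le1$, the inequality between the arithmetic and geometric means gives $N_0\ge2\lambda_2W_{\max}$. Together with $N_0\ge n$, this yields
\[
N\le\Bigl(1+\min\Bigl\{\frac1{2W_{\max}},\frac{\lambda_2}{n}\Bigr\}\Bigr)N_0 .
\]
Their condition therefore implies ours whenever $W_{\max}$ is bounded away from zero, as it is for unweighted graphs. It also implies ours for arbitrary weights when $\lambda_2=O(n)$. Some proviso of this kind is unavoidable. Multiplying all the weights by a small number changes $N_0$ but leaves $L$ and $\hat\beta$ unchanged, and Section~4.2 turns this into a counterexample. Under the normalization $W_{\max}=1$, our condition is strictly weaker than theirs when $\lambda_2/n\to\infty$.

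\section{Two examples}

In both examples $n$ is large, $m=\lceil\log n\rceil$ and $p=3m$. The design is $x_{ij}=\sqrt2\cos\{\pi j(i-1/2)/n\}$. Its columns are centered, $C=I$, and (A1) and (A2) hold. The graph consists of $m$ disjoint copies of a module with relevant vertices $1,2$ and irrelevant vertex $3$, so that $q=2m$ and $p-q=m$. We display vectors and matrices for a single module.

\subsection{Smoothing can reverse a sign}

Join vertices $1$ and $2$ by an edge of weight one, and leave vertex $3$ isolated. Take $\beta=(3,-1,0)^T$, $\lambda_1=n^{3/4}$ and $\lambda_2=n$. Then
\[
K_{11}=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad
\beta^*=\begin{pmatrix}5/3\\1/3\end{pmatrix},\qquad
\rho=\frac13,\qquad L_{12}=0,\qquad \gamma=0 .
\]
All the published hypotheses hold, but \eqref{sgn} fails. By Theorem~\ref{t3}, the Grace is not sign consistent.

\subsection{Small weights and the order of condition (a)}

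Let $t=n^{-1/4}$, $w(1,2)=t(1-t)$ and $w(1,3)=w(2,3)=t^2$. Take $\beta=(1,-1,0)^T$, $\lambda_2=n/t$ and $\lambda_1=\sigma\sqrt{\lambda_2\log m}$. Here $L(1,2)=-(1-t)$ and $L_{21}=-\sqrt{t/2}\,(1,1)$. Hence $K_{11}$ has eigenvalue $2$ on $(1,1)^T$ and eigenvalue $2/t$ on $(1,-1)^T$. It follows that
\[
\gamma=0,\qquad \beta^*=K_{11}^{-1}s_{(1)}=\frac t2(1,-1)^T,\qquad \rho=\frac t2 ,
\]
so GC-IC, (b) and \eqref{sgn} hold. Since $W_{\max}\le t$, we have $N_0\le2n$, and the published condition (a) holds as well.

By \eqref{nec} in the Appendix, a minimizer with sign vector $s$ can exist only if, in every module,
\[
Z_3=\xi_3+\frac{\xi_1+\xi_2}{\sqrt{8t}},\qquad\text{where }\xi=X^Ty/n,
\]
satisfies $|Z_3|\le\lambda_1/(2n)$. These $m$ variables are independent and normal, with mean zero and variance $\sigma^2(n+\lambda_2/4)/n^2$. The threshold is thus at most $\sqrt{\log m}$ standard deviations. With $\Phi$ the standard normal distribution function, the probability of recovering $s$ is at most
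\[
\{1-2\Phi(-\sqrt{\log m})\}^m\to0 .
\]
So the published condition does not suffice for vanishing weights, even under \eqref{sgn}. Moreover, $\lambda_1^2/\{N\log(p-q)\}\to\sigma^2$ in this example. Thus the term $\lambda_2$ in $N$ cannot be removed, and divergence in (a) cannot be weakened to a positive limit.

\section{Discussion}

We have obtained the sign consistency of the Grace from a completed square and the inequality $C\preceq K$. The argument applies to any positive semi-definite penalty matrix with diagonal at most one, including the elastic net case $L=I$. The sufficiency part of Theorem~\ref{t3} uses normality only in a tail bound for linear forms in $\varepsilon$, so it extends to independent centered sub-Gaussian errors. The argument does not cover the adaptive Grace of Li and Li (2010), whose penalty matrix depends on $y$.

\appendix
\section{Proofs}

Throughout, $\mu=\lambda_1/(2n)$ and $\xi=X^Ty/n\sim N(C\beta,\sigma^2C/n)$. Up to a term free of $b$,
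\begin{equation}\label{obj}
Q(b)/n=b^TKb-2\xi^Tb+2\mu\|b\|_1 .
\end{equation}

\subsection{Proof of Theorem \ref{t3}}

Put
\[
T=\begin{pmatrix}K_{11}^{-1}&0\\-K_{21}K_{11}^{-1}&I\end{pmatrix}
=\begin{pmatrix}K_{11}&0\\K_{21}&I\end{pmatrix}^{-1},\qquad
Z=T(\xi-\mu s),\qquad \tilde\beta=(Z_{(1)},0).
\]

\emph{The box.} By definition, $\xi=K\tilde\beta+\mu s+(0,Z_{(2)})$. Substituting in \eqref{obj} gives, up to a term free of $b$,
\begin{equation}\label{sq}
Q(b)/n=(b-\tilde\beta)^TK(b-\tilde\beta)
+2\mu\sum_{j\le q}(|b_j|-s_jb_j)+2\sum_{j>q}(\mu|b_j|-Z_jb_j).
\end{equation}
Suppose that
\begin{equation}\label{box}
s_jZ_j>0\quad(j\le q),\qquad |Z_j|<\mu\quad(j>q).
\end{equation}
Then the three terms in \eqref{sq} are nonnegative and vanish at $\tilde\beta$. If they all vanish at $b$, the third forces $b_{(2)}=0$, and the first then forces $b=\tilde\beta$ because $K_{11}$ is positive definite. So $\tilde\beta$ is the unique minimizer, and its sign vector is $s$.

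\emph{The law of $Z$.} We have $EZ=T(C\beta-\mu s)$, which also equals $\beta-\mu T(s+2\lambda_2L\beta/\lambda_1)$ because $TK\beta=\beta$. The first block of the first expression and the second block of the second give
\begin{equation}\label{mean}
EZ_{(1)}=\beta^*-\mu K_{11}^{-1}s_{(1)},\qquad EZ_{(2)}=\mu\gamma .
\end{equation}
Since $C\preceq K$,
\[
\frac n{\sigma^2}\Cov(Z)=TCT^T\preceq TKT^T
=\begin{pmatrix}K_{11}^{-1}&0\\0&K_{22}-K_{21}K_{11}^{-1}K_{12}\end{pmatrix}
\preceq\begin{pmatrix}C_{\min}^{-1}I&0\\0&K_{22}\end{pmatrix}.
\]
The diagonal entries of $K_{22}$ are at most $1+\lambda_2/n$. If $L_{12}=0$, we may replace $L_{22}$ by $0$ in this display, since doing so changes neither $T$ nor the fact that $L\succeq0$. In both cases,
\begin{equation}\label{var}
\Var(Z_j)\le\frac{\sigma^2}{nC_{\min}}\quad(j\le q),\qquad
\Var(Z_j)\le\frac{\sigma^2N}{n^2}\quad(j>q).
\end{equation}

\emph{Sufficiency.} By (b), $\mu\|K_{11}^{-1}s_{(1)}\|_\infty\le\rho/2$ for large $n$. Then \eqref{sgn}, GC-IC and \eqref{mean} give $s_jEZ_j\ge\rho/2$ for $j\le q$ and $|EZ_j|\le(1-\eta)\mu$ for $j>q$. By \eqref{var}, the Gaussian tail bound and a union bound,
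\[
\Pr\{\eqref{box}\text{ fails}\}\le
2q\exp\Bigl(-\frac{nC_{\min}\rho^2}{8\sigma^2}\Bigr)
+2(p-q)\exp\Bigl(-\frac{\eta^2\lambda_1^2}{8\sigma^2N}\Bigr).
\]
The second term tends to zero by (a), and the first by (b) when $q\ge2$. When $q=1$, we replace the first term by $\Pr(s_1Z_1\le0)$ itself. This tends to zero because, by (a) and (b), $Z_1$ has standard deviation $\sigma/(\sqrt nK_{11})=o(\mu/K_{11})=o(\rho)$. This proves sign consistency, which is the assertion of Li and Li.

\emph{Necessity.} Let $b$ be a minimizer with sign vector $s$. The middle term of \eqref{sq} vanishes near $b$, so differentiating in $b_{(1)}$ gives $b=\tilde\beta$. For $j>q$ and $u>0$, moving $b_j$ from $0$ to $u\sign(Z_j)$, where $Z_j\ne0$, changes \eqref{sq} by $2u(\mu-|Z_j|)+O(u^2)$. Hence
\begin{equation}\label{nec}
s_jZ_j>0\quad(j\le q),\qquad |Z_j|\le\mu\quad(j>q).
\end{equation}
If \eqref{sgn} fails, then for infinitely many $n$ some $j\le q$ has $s_j\beta_j^*\le-\rho$, and so $s_jEZ_j\le-\rho/2$. For these $n$, the symmetry of the normal law shows that \eqref{nec} has probability at most $1/2$. \qed

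\subsection{Proof of Theorem \ref{t2}}

The derivations of \eqref{sq}--\eqref{nec} did not use GC-IC, (a) or (b). The entries of $L$ are bounded by one, so $K-C\to0$. Since also $\mu\to0$, \eqref{mean} and \eqref{var} show that $Z_{(1)}\to\beta_{(1)}$ in probability. For $j>q$, the $j$th row of $T$ has an entry equal to one, and therefore
\[
\Lambda_{\min}(C)\le n\Var(Z_j)/\sigma^2\le1+\lambda_2/n .
\]
In particular, $\Pr(|Z_j|=\mu)=0$ for large $n$. By \eqref{box} and \eqref{nec}, sign consistency is equivalent to $\Pr(|Z_j|\ge\mu)\to0$ for every $j>q$. This probability lies between $\Phi(-t_j)$ and $2\Phi(-t_j)$, where $t_j=\mu(1-|\gamma_j|)/\sqrt{\Var(Z_j)}$. It tends to zero if and only if $(1-|\gamma_j|)\lambda_1/\sqrt n\to\infty$. \qed

\subsection{Proof of Theorem \ref{t1}}

Let $h=\hat\beta-\beta$. By \eqref{obj}, $K\hat\beta=\xi-\mu z$ for a subgradient $z$ of $\|\cdot\|_1$ at $\hat\beta$, that is, a vector with $\|z\|_\infty\le1$ and $z^T\hat\beta=\|\hat\beta\|_1$. We have
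\[
(z-s)^Th=(\|\hat\beta\|_1-s^T\hat\beta)+(\|\beta\|_1-z^T\beta)\ge0 .
\]
With $r=\xi-K\beta-\mu s$, it follows that
\[
\Lambda_{\min}(K)\|h\|_2^2\le h^TKh=h^Tr-\mu(z-s)^Th\le\|h\|_2\|r\|_2 .
\]
Thus $E\|h\|_2^2\le E\|r\|_2^2/\Lambda_{\min}^2(K)$. The vector $r$ has mean $-(\lambda_2L\beta+\lambda_1s/2)/n$, and its covariance matrix has trace $p\sigma^2/n$. This gives the bound. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\hspace*{-1.5em}\textsc{Chung, F.} (1997). \emph{Spectral Graph Theory}. Amer. Math. Soc., Providence, RI.

\textsc{Fuchs, J.-J.} (2005). Recovery of exact sparse representations in the presence of bounded noise. \emph{IEEE Trans. Inform. Theory} \textbf{51} 3601--3608.

\textsc{Hebiri, M.} and \textsc{van de Geer, S.} (2011). The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods. \emph{Electron. J. Statist.} \textbf{5} 1184--1226.

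\textsc{Huang, J., Ma, S., Li, H.} and \textsc{Zhang, C.-H.} (2011). The sparse Laplacian shrinkage estimator for high-dimensional regression. \emph{Ann. Statist.} \textbf{39} 2021--2046.

\textsc{Jia, J.} and \textsc{Yu, B.} (2010). On model selection consistency of the elastic net when $p\gg n$. \emph{Statist. Sinica} \textbf{20} 595--611.

\textsc{Li, C.} and \textsc{Li, H.} (2008). Network-constrained regularization and variable selection for analysis of genomic data. \emph{Bioinformatics} \textbf{24} 1175--1182.

\textsc{Li, C.} and \textsc{Li, H.} (2010). Variable selection and regression analysis for graph-structured covariates with an application to genomics. \emph{Ann. Appl. Statist.} \textbf{4} 1498--1516.

\textsc{Slawski, M., zu Castell, W.} and \textsc{Tutz, G.} (2010). Feature selection guided by structural information. \emph{Ann. Appl. Statist.} \textbf{4} 1056--1080.

\textsc{Tardivel, P. J. C.} and \textsc{Bogdan, M.} (2018). On the sign recovery by LASSO, thresholded LASSO and thresholded Basis Pursuit Denoising. arXiv:1812.05723.

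\textsc{Tibshirani, R.} (1996). Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{58} 267--288.

\textsc{Wainwright, M. J.} (2006). Sharp thresholds for high-dimensional and noisy recovery of sparsity. arXiv:math/0605740.

\textsc{Wainwright, M. J.} (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} \textbf{55} 2183--2202.

\textsc{Yang, Y., Xia, S.} and \textsc{Yang, H.} (2019). Sparse Laplacian shrinkage with the graphical Lasso estimator for regression problems. arXiv:1904.04664.

\textsc{Zhao, P.} and \textsc{Yu, B.} (2006). On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.} \textbf{7} 2541--2563.

\textsc{Zhu, W., Adjakossa, E., L\'evy-Leduc, C.} and \textsc{Tern\`es, N.} (2021). Sign consistency of the generalized elastic net estimator. arXiv:2106.05454.

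\textsc{Zou, H.} and \textsc{Hastie, T.} (2005). Regularization and variable selection via the elastic net. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{67} 301--320.

\textsc{Zou, H.} and \textsc{Zhang, H. H.} (2009). On the adaptive elastic-net with a diverging number of parameters. \emph{Ann. Statist.} \textbf{37} 1733--1751.

\endgroup
\end{document}
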